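# Tight Bounds on the Coding Delay of Chunked Codes with Feedback-Free Scheduling over Lines of Identical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small the coding delay of a chunked code (CC) can be made by scheduling its chunks well, without feedback. A message of $k$ packets, split into $q$ chunks, crosses $L$ identical links with regular transmissions and Bernoulli losses. The success probability $0<p<1$ is fixed and known, and decoding may fail with probability $\epsilon\le 1/2$. We write $\ell=\ln(qL/\epsilon)$ and assume $\ln(1/\epsilon)\ll L+q\ell\ll k$. Among schedules that serve the chunks one after another, in a common order, the least delay is
$$\frac kp+(1+o(1))\frac{\sqrt{(1-p)\,k\,(4L+2q\ell)}}{p}.$$
An explicit local rule attains it over $\mathbb F_2$. No feedback-free schedule, over any field, reduces the second term (the overhead) by a factor larger than $2/\sqrt3+o(1)$. For fixed $\epsilon$ and $1\ll L\ll k$, it follows that a CC with $o(L/\ln L)$ chunks can match the overhead of a dense code, including its leading constant. No precode or other linear outer code lowers the order of the chunk size needed for this.

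## I. Introduction

Dense network codes approach the min-cut capacity of a lossy line without feedback [2], but every coded packet involves the whole message. Chunked codes (CC) [3] reduce the computation by coding only within chunks of $\alpha=k/q$ packets. Each node must then decide which chunk to send, without knowing what the next node has received. The resulting loss is measured by the *overhead*, the amount by which the coding delay exceeds $k/p$.

Pakzad *et al.* [4] and Dikaliotis *et al.* [5] studied the delay of dense codes on lines. Heidarzadeh and Banihashemi [1] extended this study to CC in which every transmission picks a chunk uniformly at random. For $L$ links and failure probability $\epsilon$, they bounded the overhead by
$$O\big((k^2qL\log(kL/\epsilon))^{1/3}\big),\qquad\text{provided that }\alpha=\omega(L\log(kL/\epsilon)).$$
They gave no lower bound. The improved schedules in their companion paper [6] rely on feedback.

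Two other bodies of work bear on the problem. The first concerns rates. Niesen *et al.* [7] showed that blocks of length of order $\ln L$ support any fixed rate below capacity. Yang *et al.* [8] bounded how the rate of batched codes scales with $L$, and adaptive recoding [9] improves the rate by using the ranks that a relay observes. These rate results do not count the time needed to fill the line.

The second concerns tandem queues, which describe forwarding with perfect feedback. For $1\ll L\ll k$, they lead to an overhead of about $2\sqrt{(1-p)kL}/p$ [10]–[12]. Chen and Wang [13] recently used this connection for erasure links with global state information. Without feedback, they obtained the optimal first-order delay by spacing uncoded bits in time, for messages much shorter than $\sqrt L$ bits.

To our knowledge, the least overhead of a CC without feedback has not been determined, even in order of magnitude. We express it through
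$$A=\sigma\sqrt{2kq\ell},\qquad B=2\sigma\sqrt{kL},\qquad\text{where }\ \sigma=\frac{\sqrt{1-p}}p,\quad \ell=\ln\frac{qL}\epsilon. \tag{1}$$
Our contributions are listed below. They concern regular transmissions over identical links with known $p$. The first three assume $\ln(1/\epsilon)\ll L+q\ell\ll k$.

- We construct a feedback-free schedule for binary CC with overhead at most $(1+o(1))\sqrt{A^2+B^2}$ (Theorem 1). The chunk size need only be $\omega(\ell)$, so the factor $L$ in the condition of [1] disappears.
- We show that every feedback-free schedule has overhead at least $(\sqrt3/2-o(1))\sqrt{A^2+B^2}$ (Theorem 2). The schedule may interleave chunks and may depend on all upstream losses. The factor $\sqrt3/2$ improves to $1$ when $A/B$ tends to $0$ or to $\infty$.
- We show that $\sqrt{A^2+B^2}$ is the exact leading term, for every ratio $A/B$, among schedules that serve the chunks in order (Theorem 3).
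- For $1\ll L\ll k$ and $\alpha\gg\ln L$, we extend the lower bound of Theorem 2, with $\ln L$ in place of $\ell$, to arbitrary linear outer codes (Theorem 4). This covers precoding and overlapping chunks.

## II. Network Model and Problem Setup

### A. Transmissions and Losses

The nodes are $v_0,\dots,v_L$, and link $i$ leads from $v_{i-1}$ to $v_i$. The source $v_0$ holds $k$ message vectors over a finite field. In each slot $t=1,2,\dots$, link $i$ carries one packet, which arrives with probability $p_i$. All losses are independent. Our upper bound needs only $p_i\ge p$ for all $i$. Our lower bounds assume $p_i=p$.

A packet received in slot $t$ can be used from slot $t+1$ on. Allowing its use in slot $t$ changes the optimal delay by less than $L$, which is negligible here. As in [1], memory is unlimited and encoding vectors travel in headers whose length is not counted.

### B. Codes and Schedules

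A stand-alone CC splits the message into $q$ disjoint chunks of size $\alpha=k/q$. In each slot, a sender names one chunk and transmits a linear combination of the vectors of that chunk which it holds. The sequence of named chunks is the *schedule* of the link. Schedules and coefficients do not depend on the message contents. The *rank* of a chunk at a node is the dimension spanned by the encoding vectors of that chunk held there.

Let $\mathcal F_i$ be the $\sigma$-field generated by all the randomness of the code and by the entire loss sequences of links $1,\dots,i$. A code is *feedback-free* if the schedule of link $i$ is $\mathcal F_{i-1}$-measurable for every $i$. This allows shared randomness, and even advance knowledge of upstream losses. A code is *sequential* if every link serves the chunks in the order $1,\dots,q$ and never returns to an earlier one. The switching times may be random.

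### C. Problem Setup

A code has *delay $N$ at level $\epsilon$* if the sink can recover the message after slot $N$ with probability at least $1-\epsilon$. The probability is over both the code and the losses. We seek the least overhead $N-k/p$.

### D. Asymptotic Setting

We fix $0<p<1$ and let $k\to\infty$. The parameters $L$, $q$ and $\epsilon\le1/2$ may vary with $k$. Put $M=L+q\ell/2$, so that $\sqrt{A^2+B^2}=2\sigma\sqrt{kM}$. For stand-alone CC we assume
$$\ln(1/\epsilon)=o(M),\qquad M=o(k). \tag{2}$$
The first condition holds whenever $q\to\infty$, and also when $\epsilon$ is fixed and $L\to\infty$. Condition (2) implies $M\to\infty$, $\ell\to\infty$, $L=o(k)$ and $\ell=o(\alpha)$. We pass to subsequences freely when proving asymptotic inequalities.

We write $\mathrm{Geo}(\lambda)$ for the geometric law on $\{1,2,\dots\}$ with mean $1/\lambda$. The variance of $\mathrm{Geo}(p)$ is $\sigma^2$. If $W\sim\mathrm{Geo}(\lambda)$ and $0\le s<\lambda$, then
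$$\mathbb Ee^{sW}=\frac{\lambda}{e^{-s}-1+\lambda}\le(1-s/\lambda)^{-1}. \tag{3}$$

## III. Passage Times

Consider an array of nonnegative weights indexed by (column, row). The *passage time* between two sites is the largest total weight, endpoints included, of a path joining them in which each step increases one coordinate by one. Let $T(n,h)$ be the passage time from $(1,1)$ to $(n,h)$. It is the time needed to move $n$ customers through $h$ queues in series when the weights are the service times.

We need two estimates, both consequences of known queueing results. The first uses the following published facts about independent $\mathrm{Geo}(p)$ weights:

- For fixed $r$, $(T(n,r)-n/p)/(\sigma\sqrt n)$ converges in law to a variable $G_r$ as $n\to\infty$ [10].
- $G_r$ is distributed as the largest eigenvalue of an $r\times r$ GUE matrix, and $G_r/\sqrt r\to2$ in probability [11], [12].

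**Lemma 1.** *For independent $\mathrm{Geo}(p)$ weights, if $h\to\infty$ and $n/h\to\infty$, then*
$$\mathbb E\big(n/p+2\sigma\sqrt{nh}-T(n,h)\big)^+=o(\sqrt{nh}).$$

*Proof.* Let $Z_{n,r}=(T(n,r)-n/p)/(\sigma\sqrt{nr})$. Since $T(n,r)$ is at least the sum of the first row, the variables $(2-Z_{n,r})^+$ have uniformly bounded second moments. The two facts above therefore give
$$\lim_{r\to\infty}\lim_{n\to\infty}\mathbb E(2-Z_{n,r})^+=0.$$

Fix $r$, and put $u=\lfloor h/r\rfloor$ and $n'=\lfloor n/u\rfloor$, so that $n'\to\infty$. Concatenating paths through $u$ diagonal blocks shows that $T(n,h)$ is at least a sum of $u$ copies of $T(n',r)$. We have $n-un'\le h=o(\sqrt{nh})$ and $u\sqrt{n'r}\sim\sqrt{nh}$. The expectation in the lemma is thus at most $\big(\sigma\,\mathbb E(2-Z_{n',r})^++o(1)\big)\sqrt{nh}$. Let $r\to\infty$. ∎

The second estimate concerns queues fed at a constant rate. Its proof combines the Burke property [14], in the form used in [15], with the convexity argument showing that regular arrivals minimize delay [16].

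**Lemma 2.** *Let the weights be independent $\mathrm{Geo}(p')$ with $0<p'<1$. Let $\mu>1/p'$ and $\nu=(p'\mu-1)/(\mu-1)$. For $0<s<\nu$,*
$$\mathbb E\exp\Big(s\sup_{n\ge1}\,[T(n,h)-(n-1)\mu]\Big)\le(1-s/\nu)^{-h}.$$

*Proof.* Add a row $0$ with independent $\mathrm{Geo}(1/\mu)$ weights $a_1,a_2,\dots$ and a column $0$ with independent $\mathrm{Geo}(\nu)$ weights. Give $(0,0)$ weight zero, and let $T^\circ$ denote passage times from $(0,0)$.

Across a site of weight $W$, the horizontal and vertical increments $(I,J)$ of $T^\circ$ become
$$\big(W+(I-J)^+,\ W+(J-I)^+\big).$$
Suppose that $I\sim\mathrm{Geo}(1/\mu)$ and $J\sim\mathrm{Geo}(\nu)$ are independent. Since $(1-1/\mu)(1-\nu)=1-p'$, the minimum of $I$ and $J$ is $\mathrm{Geo}(p')$ and is independent of $I-J$. The update therefore preserves the joint law of $(I,J)$. Applying it one site at a time shows that $V=T^\circ(n,h)-T^\circ(n,0)$ is a sum of $h$ independent $\mathrm{Geo}(\nu)$ variables.

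Let $T_x$ be the passage time from $(x,1)$ to $(n,h)$. For every $1\le x\le n$, we have $V\ge T_x-\sum_{y=x+1}^na_y$. Hence the conditional mean of $V$, given the original weights, is at least $\max_x[T_x-(n-x)\mu]$. Rotating the rectangle by a half turn shows that this maximum has the law of $\max_{n'\le n}[T(n',h)-(n'-1)\mu]$. Apply Jensen's inequality and (3), and let $n\to\infty$. ∎

## IV. Stand-Alone Chunked Codes

### A. A Paced Schedule

A sender cannot observe its receiver. In our schedule it instead simulates a lossless link that takes $\mu$ slots per packet, slightly more than $1/p$. It leaves a chunk $\Delta$ slots after the simulated link has delivered it. Set
$$\theta=\sigma\sqrt{M/k},\qquad \mu=\frac1p+\theta,\qquad g=\lceil\log_2(k/M)\rceil,\qquad p'=p(1-2^{-g}).$$
By (2), $\theta\to0$, $g\theta\to0$ and $\mu-1/p'=\theta+O(\theta^2)$. Also $g<\alpha$ for large $k$, since $\alpha\ge k\ell/(2M)$.

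For $W\sim\mathrm{Geo}(p')$, let $\beta$ be the positive root of $\mathbb Ee^{\beta(W-\mu)}=1$, and set $\Delta=(\ell+1)/\beta$. Let $\nu$ be as in Lemma 2. A second-order expansion of $\ln\mathbb Ee^{\beta(W-\mu)}$ and the definition of $\nu$ give
$$\beta\sim2\theta/\sigma^2,\qquad \nu\sim\theta/\sigma^2. \tag{4}$$

Let $\tau_{i,j}(x)$ be the slot in which chunk $j$ reaches rank at least $x$ at $v_i$, with $\tau_{0,j}(x)=0$. In the *paced schedule*, link $i$ serves chunk $j$ in the slots $D_{i,j-1}<t\le D_{i,j}$, where $D_{i,0}=0$ and
$$D_{i,j}=\Big\lceil\Delta+\max\Big\{D_{i,j-1}+\alpha\mu,\ \max_{1\le x\le\alpha}\big[\tau_{i-1,j}(x)+(\alpha-x+1)\mu\big]\Big\}\Big\rceil. \tag{5}$$
Every packet is a uniformly random $\mathbb F_2$-combination within the current chunk.

The rule uses only the sender's own reception times. It is causal because $D_{i,j}>\tau_{i-1,j}(\alpha)$. The maximum in (5) can be computed as in a virtual clock [17]: start a counter $c$ at $D_{i,j-1}$, and replace it by $\max\{c,\tau_{i-1,j}(x)\}+\mu$ for $x=1,\dots,\alpha$.

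For the analysis, we modify the system. If $v_i$ lacks full rank in chunk $j$ at the end of slot $D_{i,j}$, we hand it the missing vectors and call this a *repair*. When no repair occurs, the real system agrees with the modified one and decodes by slot $D_{L,q}$. The rest of this subsection concerns the modified system.

Within a chunk, the receiver's space is contained in the sender's. If their ranks differ by $d$, a transmission on link $i$ raises the receiver's rank with probability $p_i(1-2^{-d})$. As in [2], we handle the small field by counting only transmissions made with a sufficient lead in rank. Call a slot *eligible* for $(i,j,x)$ if link $i$ serves chunk $j$, the receiver has rank $x-1$, and the sender has rank at least $\min\{x+g,\alpha\}$. An eligible slot raises the rank with probability at least $p'$ if $x\le\alpha-g$, and at least $p/2$ otherwise.

Generate the rank process by comparing these success probabilities with independent uniform variables. Use a separate sequence of uniforms for the eligible slots of each triple, and one more sequence per link for its other slots. Let $W_{i,j}(x)$ be the index of the first uniform in the sequence of $(i,j,x)$ that is below $p'$ (if $x\le\alpha-g$) or below $p/2$ (otherwise). These variables are independent and geometric, and at most $W_{i,j}(x)$ slots are eligible for $(i,j,x)$. With $\tau_{i,j}(0)=D_{i,j-1}$, we obtain
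$$\tau_{i,j}(x)\le\max\big\{\tau_{i,j}(x-1),\ \tau_{i-1,j}(\min\{x+g,\alpha\})\big\}+W_{i,j}(x). \tag{6}$$
Indeed, $\tau_{i,j}(x)\le D_{i,j}$, so every slot after this maximum and up to $\tau_{i,j}(x)$ is eligible. Write $Y_{i,j}=\sum_{x=\alpha-g+1}^{\alpha}W_{i,j}(x)$.

**Lemma 3.** *For large $k$, the probability that some repair occurs is at most $\epsilon/2$.*

*Proof.* Fix $(i,j)$, and put $b_x=\max\{D_{i,j-1},\tau_{i-1,j}(\min\{x+g,\alpha\})\}$. Iterating (6) along link $i$ gives
$$\tau_{i,j}(\alpha)\le\max_{1\le x\le\alpha}\Big[b_x+\sum_{y=x}^\alpha W_{i,j}(y)\Big].$$
By (5), $b_x+(\alpha-g-x+1)^+\mu\le D_{i,j}-\Delta$ for every $x$. Hence $\tau_{i,j}(\alpha)\le D_{i,j}-\Delta+U+Y_{i,j}$, where
$$U=\max_{1\le x\le\alpha-g+1}\ \sum_{y=x}^{\alpha-g}(W_{i,j}(y)-\mu).$$
A repair implies $\tau_{i,j}(\alpha)=D_{i,j}$, and so $U+Y_{i,j}\ge\Delta$.

By the choice of $\beta$, the martingale maximal inequality gives $\Pr\{U\ge u\}\le e^{-\beta u}$ for every real $u$; this is Kingman's bound [18]. Since $Y_{i,j}$ is independent of $U$, (3) bounds the probability of this repair by
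$$e^{-\beta\Delta}(1-2\beta/p)^{-g}=(1+o(1))e^{-\ell-1}\le\frac{\epsilon}{2qL}.$$
Sum over $(i,j)$. ∎

**Lemma 4.** *There are variables $X_j(a,i)$, $1\le a\le i\le L$, with the families for different $j$ independent, such that*
$$D_{i,j}\le\alpha\mu+\Delta+1+\max_{1\le a\le i}\big[D_{a,j-1}+X_j(a,i)\big]. \tag{7}$$
*For $0<s<\min\{\nu,p/2\}$, they satisfy $\mathbb Ee^{sX_j(a,i)}\le\kappa^{i-a}$, where*
$$\kappa=(1-s/\nu)^{-1}e^{sg\mu}(1-2s/p)^{-g}.$$

*Proof.* Fix $j$. Let $W'_r(y)=W_{r,j}(y)$ for $1\le y\le\alpha-g$. For all other integers $y$, let $W'_r(y)$ be a fresh $\mathrm{Geo}(p')$ variable. For $a<i$, form the array with weight $W'_r(y-g(r-a))$ at $(y,r)$. Let $T'(n)$ be its passage time from $(1,a)$ to $(n,i-1)$. Define $X_j(i,i)=0$ and
$$X_j(a,i)=\sup_{n\ge1}[T'(n)-(n-1)\mu]+\sum_{r=a}^{i-1}(g\mu+Y_{r,j}).$$
The array is independent of the $Y_{r,j}$. Lemma 2 and (3) therefore give the moment bound.

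For $i=1$, (7) is immediate from (5). For $i\ge2$, start at $\tau_{i-1,j}(x)$ and apply (6) repeatedly, following a term that attains the maximum. On link $1$ the first term always attains it. The process thus ends at $\tau_{a,j}(0)=D_{a,j-1}$ for some $1\le a<i$. On each link $r$ with $a\le r<i$, it collects the weights of an interval $[x_r,y_r]$, where
$$x_a=1,\qquad y_{i-1}=x,\qquad y_{r-1}\le x_r+g\quad(r>a).$$

Shift the interval of link $r$ to the right by $g(r-a)$. The shifted intervals lie on one path from $(1,a)$ to $(n,i-1)$, with $n=x+g(i-1-a)$. The collected weights of index above $\alpha-g$ total at most $\sum_rY_{r,j}$. Thus $\tau_{i-1,j}(x)\le D_{a,j-1}+T'(n)+\sum_rY_{r,j}$, and so
$$\tau_{i-1,j}(x)+(\alpha-x+1)\mu\le D_{a,j-1}+\alpha\mu+X_j(a,i).$$
Substituting this into (5) proves (7). ∎

**Theorem 1.** *Assume (2) and $p_i\ge p$ for all $i$. The CC over $\mathbb F_2$ with the paced schedule has delay $N$ at level $\epsilon$ for some*
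$$N\le\frac kp+(1+o(1))\sqrt{A^2+B^2}.$$

*Proof.* Iterating (7) gives
$$D_{L,q}\le k\mu+q(\Delta+1)+\max_{1\le a_0\le\dots\le a_q=L}\ \sum_{j=1}^qX_j(a_{j-1},a_j).$$
The number of sequences in the maximum is at most
$$\binom{L+q}q=\sum_r\binom Lr\binom qr\le\sum_r\frac{(qL)^r}{(r!)^2}\le e^{2\sqrt{qL}}.$$
Moreover, $\sqrt{qL}\le M/\sqrt{2\ell}=o(M)$.

Fix $0<\delta<1$ and take $s=\delta\nu$, so that $\kappa\to1/(1-\delta)$. Put $c_\delta=\delta^{-1}\ln\frac1{1-\delta}$. By Markov's inequality and a union bound, except with probability $\epsilon/2$ the maximum is at most
$$\frac{L\ln\kappa+2\sqrt{qL}+\ln(2/\epsilon)}{s}=\frac{\sigma^2}\theta\big(c_\delta L+o(M)\big).$$
By (4), $q(\Delta+1)\sim(\sigma^2/\theta)\,q\ell/2$. Together with Lemma 3, this bounds the overhead at level $\epsilon$ by
$$k\theta+(c_\delta+o(1))\frac{\sigma^2M}\theta=(1+c_\delta+o(1))\,\sigma\sqrt{kM}.$$
The schedule does not depend on $\delta$, and $c_\delta\to1$ as $\delta\to0$. ∎

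### B. Arbitrary Feedback-Free Schedules

From now on $p_i=p$, and we fix a feedback-free code with delay $N$ at level $\epsilon$. All our lower bounds on the overhead are $o(k)$, so we may assume $N=O(k)$.

We first remove the dependence on the field and the coefficients. Let $\xi_{i,j}(t)$ indicate that link $i$ serves chunk $j$ in slot $t$ and that the packet arrives. Define the *ideal ranks* by $R_{0,j}(t)=\alpha$ for $t\ge0$, by $R_{i,j}(0)=0$ for $i\ge1$, and by
$$R_{i,j}(t)=\min\{R_{i,j}(t-1)+\xi_{i,j}(t),\ R_{i-1,j}(t-1)\}.$$
Also set $R_{i,j}(-1)=0$ for all $i\ge0$. By induction, the ideal ranks dominate the true ranks. They are nondecreasing in $t$ and nonincreasing in $i$, and $R_{i,j}$ is $\mathcal F_i$-measurable.

The total $R_i(t)=\sum_jR_{i,j}(t)$ grows by at most one per successful slot and never exceeds $R_{i-1}(t-1)$. It is therefore dominated by the departure count of the $i$th of a series of $\mathrm{Geo}(p)$ queues with an unlimited supply of customers. Hence
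$$\Pr\{R_h(t)\ge n\}\le\Pr\{T(n,h)\le t\}. \tag{8}$$

We next show that, without feedback, the packets that remain to be sent need a margin of extra slots. Given parameters $z$ and $b$, put $\zeta=\sigma z/\sqrt b$. Call a pair of nonnegative integers $(m,n)$ *short* if $n<m(1/p+\zeta)$.

**Lemma 5.** *Let $z\to\infty$ and $z^2=o(b)$. Uniformly over short pairs with $m\le b$,*
$$\Pr\{\mathrm{Bin}(n,p)\le m-\sqrt m\}\ge e^{-(1+o(1))z^2/2}.$$

*Proof.* By monotonicity we may take $n=\lfloor m(1/p+\zeta)\rfloor$. Note that $\zeta\to0$. If $m$ stays bounded, the probability is at least $(1-p)^n$, which is bounded away from zero.

If $m\to\infty$, the threshold lies $y$ standard deviations below the mean, where
$$0\le y\le(1+o(1))z\sqrt{m/b}+O(1).$$
Thus $y=o(\sqrt n)$ and $y\le(1+o(1))z$. For $0\le y=o(\sqrt n)$, Cramér's theorem [19, Ch. VIII] states that the probability equals the standard normal tail at $y$ multiplied by $\exp\big(O((1+y^3)/\sqrt n)\big)$. This gives the claim. ∎

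Call a link–chunk pair $(i,j)$ a *cell*. Given $\mathcal F_{i-1}$-measurable integer times $0\le t_{i,j}\le N$, define:

- $m_{i,j}=R_{i-1,j}(N)-R_{i-1,j}(t_{i,j}-1)$, the ideal rank that the sender gains from slot $t_{i,j}$ on;
- $n_{i,j}$, the number of slots in $(t_{i,j},N]$ in which link $i$ serves chunk $j$;
- $K_{i,j}$, the number of those slots in which the packet arrives.

The first two are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the $K_{i,j}$ are independent over $j$ with laws $\mathrm{Bin}(n_{i,j},p)$. This is where the absence of feedback is used. Since $R_{i,j}(t)\le R_{i-1,j}(t-1)$ for $t\ge0$,
$$R_{i-1,j}(N)-R_{i,j}(N)\ge(m_{i,j}-K_{i,j})^+. \tag{9}$$
A cell is *short* if $(m_{i,j},n_{i,j})$ is short. Let $S$ be the event that $R_{L,j}(N)=\alpha$ for all $j$. For a stand-alone CC, $\Pr(S)\ge1-\epsilon\ge1/2$.

**Lemma 6.** *Consider a stand-alone CC under (2). Fix $0<\delta<1/2$ and let $z^2=2(1-2\delta)\ell$. Suppose that $\ell=o(b)$ and that $m_{i,j}\le b$ for every cell. Then, for large $k$,*
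$$\sum_{i,j}\Pr\{S,\ (i,j)\text{ is short}\}\le qLe^{-\delta\ell}.$$

*Proof.* Say that $(i,j)$ *fails* if $R_{i,j}(N)<\alpha$. The event $S$ occurs exactly when no cell fails. Order the cells lexicographically.

Whether some cell before $(i,j)$ fails is determined by $\mathcal F_{i-1}$ and by the losses on link $i$ in the slots of chunks $j'<j$. Given $\mathcal F_{i-1}$, this event is independent of $K_{i,j}$. By Lemma 5 and (9),
$$\Pr\{(i,j)\text{ is the first cell to fail}\}\ge e^{-(1-\delta)\ell}\Pr\{S,\ (i,j)\text{ is short}\}.$$
The left sides sum to at most $\epsilon=qLe^{-\ell}$. ∎

We now split the time axis in two. The first fraction $f$ of the message is delayed by the length of the line, and the rest is delayed by the margins.

Suppose that $L=o(k)$. Fix $0<\delta<1/2$ and $0\le f<1$, with $f=0$ unless $L\to\infty$. Let $\mathcal I$ be the set of the last $\lceil\delta L\rceil$ links, and put
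$$t^*=\big\lfloor fk/p+(1-\delta)B\sqrt f\big\rfloor.$$
If $f>0$, apply (8) and Lemma 1 with $n=\lceil fk\rceil$ and $h=L-\lceil\delta L\rceil$. Since $\sqrt{1-\delta}>1-\delta$, we get $\Pr\{R_h(t^*)\ge fk\}\to0$. In particular $t^*\le N$ for large $k$, and
$$\Pr\{R_{i-1}(t^*-1)\le fk\text{ for all }i\in\mathcal I\}\to1. \tag{10}$$
For $f=0$, both statements hold trivially. Take $t_{i,j}=t^*$ and $b=\alpha$, and let $\Lambda_i$ be the sum of $m_{i,j}$ over the short cells of link $i$.

**Lemma 7.** *If some $i\in\mathcal I$ satisfies $\Pr\{R_i(N)\ge k,\ \Lambda_i\le\delta k\}\ge1/4$, then*
$$N-k/p\ge(1-\delta)B\sqrt f+(1-f-\delta)\zeta k-O(\sqrt k).$$

*Proof.* On link $i$, let $\bar m$ be the sum of $m_{i,j}$ over the cells that are not short. Let $n'$ and $K'$ be the sums of $n_{i,j}$ and $K_{i,j}$ over the short cells. By Chebyshev's inequality, $K'\le pn'+2\sqrt N$ with probability at least $15/16$. For large $k$, some outcome therefore satisfies this inequality, the event in (10), and the event in the hypothesis.

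For that outcome, (9) gives
$$(1-f)k\le R_i(N)-R_{i-1}(t^*-1)\le\sum_j\min\{m_{i,j},K_{i,j}\}\le\bar m+\min\{\Lambda_i,K'\}.$$
Hence $\bar m\ge(1-f-\delta)k$ and $\bar m+pn'\ge(1-f)k-2\sqrt N$. Counting the slots after $t^*$, we obtain
$$N-t^*\ge\bar m(1/p+\zeta)+n'\ge\frac{(1-f)k-2\sqrt N}p+(1-f-\delta)\zeta k.\qquad∎$$

Define
$$\Phi(A,B)=\max_{0\le f\le1}\big[B\sqrt f+A(1-f)\big]=\begin{cases}A+B^2/(4A),&B\le2A,\\ B,&B\ge2A.\end{cases}$$
Clearly $\Phi(A,B)\ge\max\{A,B\}$.

**Theorem 2.** *Assume (2) and $p_i=p$ for all $i$. If a feedback-free stand-alone CC, over any finite field, has delay $N$ at level $\epsilon$, then*
$$N-\frac kp\ge(1-o(1))\,\Phi(A,B)\ge\Big(\frac{\sqrt3}2-o(1)\Big)\sqrt{A^2+B^2}.$$

*Proof.* Take $z^2=2(1-2\delta)\ell$, so that $\zeta k=\sqrt{1-2\delta}\,A$. By Lemma 6, some $i\in\mathcal I$ has
$$\mathbb E[\mathbf 1_S\Lambda_i]\le\frac{\alpha qLe^{-\delta\ell}}{\delta L}=o(k).$$
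Since $\Pr(S)\ge1/2$, Markov's inequality verifies the hypothesis of Lemma 7. As $\sqrt k=o(A+B)$, that lemma gives
$$N-k/p\ge B\sqrt f+A(1-f)-(O(\delta)+o(1))(A+B).$$
If $L$ is bounded, then $B=o(A)$ and $f=0$ suffices. If $L\to\infty$, let $f$ range over an arbitrarily fine finite grid. Letting $\delta\to0$ proves the first inequality.

For $B\le2A$, the second inequality follows from
$$4\Big(A+\frac{B^2}{4A}\Big)^2-3(A^2+B^2)=\Big(A-\frac{B^2}{2A}\Big)^2\ge0.$$
For $B\ge2A$, it follows from $A^2+B^2\le5B^2/4$. ∎

### C. Sequential Schedules

For a sequential schedule, the same split can be made inside every chunk, with each chunk examined on a different stretch of the line. This replaces $A(1-f)$ by $A\sqrt{1-f}$ and closes the gap to Theorem 1.

**Theorem 3.** *Assume (2) and $p_i=p$ for all $i$. Over any finite field, a sequential feedback-free stand-alone CC with delay $N$ at level $\epsilon$ satisfies*
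$$N-\frac kp\ge(1-o(1))\sqrt{A^2+B^2}.$$
*The paced schedule therefore has asymptotically the least overhead in this class.*

*Proof.* If $B/A$ tends to $0$ or to $\infty$, Theorem 2 gives the claim. Assume then that $B/A\to c\in(0,\infty)$, so that $L$ has the order of $q\ell$. Fix $0<\delta<1/2$ and set
$$f=\frac{c^2}{1+c^2},\quad a=\lfloor f\alpha\rfloor,\quad b=\alpha-a,\quad h=\Big\lfloor\frac{(1-\delta)L}q\Big\rfloor,\quad z^2=2(1-2\delta)\ell.$$
Then $h\to\infty$, $h=o(a)$ and $\ell=o(b)$. Let $0=D_{i,0}\le\dots\le D_{i,q}=N$ be the switching times of link $i$, truncated at $N$. In this proof, $\tau_{i,j}(x)$ is the first $t\ge0$ with $R_{i,j}(t)\ge x$.

*Service times.* Call slot $t$ *useful* for $(i,j,x)$ if link $i$ serves chunk $j$ and $R_{i,j}(t-1)=x-1<R_{i-1,j}(t-1)$. Generate the losses link by link. Read the outcomes of the useful slots of each triple from a separate Bernoulli sequence, and all other outcomes of the link from one further sequence. The sequence to be read is determined by $\mathcal F_{i-1}$ and the past of link $i$, so the losses have the correct law.

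Let $W_{i,j}(x)$ be the index of the first success in the sequence of $(i,j,x)$. These variables are independent $\mathrm{Geo}(p)$, and on $S$,
$$\tau_{i,j}(x)\ge\max\{\tau_{i,j}(x-1),\ \tau_{i-1,j}(x),\ D_{i,j-1}\}+W_{i,j}(x). \tag{11}$$

*Choice of cells.* Take $t_{1,j}=N$, and $t_{i,j}=\min\{\tau_{i-1,j}(a+1),N\}$ for $i\ge2$. Then $m_{i,j}\le b$ always, with equality on $S$ when $i\ge2$.

For $1\le i_0\le\lfloor\delta L\rfloor$, put $i_j=i_0+jh$, so that $i_q\le L$. Consider the cells $(i_j,j)$ for $1\le j\le q$. Different values of $i_0$ give disjoint sets of cells. By Lemma 6, we can fix $i_0$ so that
$$\sum_{j=1}^q\Pr\{S,\ (i_j,j)\text{ is short}\}=o(q). \tag{12}$$

*Adding the delays.* Let $T_j$ be the passage time from $(1,i_{j-1})$ to $(a,i_j-1)$ in the array with weight $W_{i,j}(x)$ at $(x,i)$. It has the law of $T(a,h)$. Write $n_j=n_{i_j,j}$ and $V_j=\sum_{x=a+1}^\alpha W_{i_j,j}(x)$.

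Suppose that $S$ occurs. By (11), $t_{i_j,j}\ge D_{i_{j-1},j-1}+T_j$. Every slot that is useful for $(i_j,j,x)$ with $x>a$ comes after $t_{i_j,j}$, so $n_j\ge V_j\ge1$. Consequently $D_{i_j,j}\ge t_{i_j,j}+n_j$. Summing over $j$ gives
$$N\ge\sum_{j=1}^q(T_j+n_j).$$
If $(i_j,j)$ is not short, we also have $n_j\ge b/p+\sigma z\sqrt b$. Hence, on $S$,
$$N\ge k/p+2\sigma q\sqrt{ah}+\sigma qz\sqrt b-E,$$
where
$$E=\sum_{j=1}^q\Big[\big(a/p+2\sigma\sqrt{ah}-T_j\big)^++|V_j-b/p|+\sigma z\sqrt b\;\mathbf 1\{(i_j,j)\text{ is short}\}\Big].$$

Lemma 1, the identity $\operatorname{Var}V_j=\sigma^2b$, and (12) give
$$\mathbb E[\mathbf 1_SE]=o(q\sqrt{ah})+O(q\sqrt b)+o(qz\sqrt b)=o(A+B).$$
Since $\Pr(S)\ge1/2$, some outcome in $S$ has $E=o(A+B)$. Therefore
$$N-k/p\ge B\sqrt{f(1-\delta)}+A\sqrt{(1-f)(1-2\delta)}-o(A+B).$$
Our choice of $f$ gives $B\sqrt f+A\sqrt{1-f}\sim\sqrt{A^2+B^2}$. Let $\delta\to0$. ∎

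## V. Chunked Codes with Outer Coding

We now let the source form any finite number of chunks, each consisting of at most $\alpha\le k$ arbitrary linear combinations of the message vectors. Relays still combine packets within one chunk at a time. The sink may decode all chunks jointly. This model includes the precoded CC of [1] and overlapping chunks.

An individual chunk may now lose rank without harm, so Lemma 6 no longer applies. However, decoding still requires $R_L(N)\ge k$. Relations (8)–(10) and Lemma 7 remain valid, since their proofs do not use the number of chunks. We replace Lemma 6 by the observation that rank losses add up over the links, so that some link must lose very little.

**Theorem 4.** *Let $p_i=p$ for all $i$, and suppose that $L\to\infty$, $L=o(k)$ and $\ln L=o(\alpha)$. Put $A'=\sigma k\sqrt{2\ln L/\alpha}$. If a feedback-free CC with any linear outer code has delay $N$ at level $1/2$, then*
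$$N-\frac kp\ge(1-o(1))\,\Phi(A',B).$$

*Proof.* By (8) with $n=k$ and $h=L$, and by Lemma 1, the overhead is at least $(1-o(1))B$. This settles the case $A'=o(B)$. Put $H=A'+B$. We may now assume that $H=O(A')$ and $N\le k/p+H$.

Use the setting of Lemma 7 with $z^2=2(1-2\delta)\ln L$, so that $\zeta k=\sqrt{1-2\delta}\,A'$. Put $\varphi=L^{-(1-\delta)}$.

The variables $\psi_i=(R_i(N)-k+H)^+$ are nonincreasing in $i$. Since $R_1(N)$ is at most the number of successes on link $1$, we have $\mathbb E\psi_1\le(1+p)H+\sqrt N=O(H)$. Hence some $i\in\mathcal I$ satisfies
$$\mathbb E[\psi_{i-1}-\psi_i]=O(H/L), \tag{13}$$
where constants may depend on $\delta$.

Let $\Gamma=R_{i-1}(N)-R_i(N)$, and let $G$ be the event that $R_{i-1}(N)\ge k$ and $\Lambda_i>\delta k$. This event belongs to $\mathcal F_{i-1}$. On $G$,
$$\psi_{i-1}-\psi_i\ge\min\{\Gamma,H\}\ge H(1-e^{-\Gamma/H}).$$

By (9), $\Gamma\ge\sum_j(m_{i,j}-K_{i,j})^+$, and the summands are independent given $\mathcal F_{i-1}$. By Lemma 5, the summand of a short cell is at least $\sqrt{m_{i,j}}\ge m_{i,j}/\sqrt\alpha$ with conditional probability at least $\varphi$. Also $m_{i,j}/\sqrt\alpha\le\sqrt k\le H$ for large $k$. Using $1-e^{-y}\ge y/2$ on $[0,1]$, we obtain, on $G$,
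$$\mathbb E[e^{-\Gamma/H}\mid\mathcal F_{i-1}]\le\exp\Big(-\frac{\varphi\Lambda_i}{2H\sqrt\alpha}\Big)\le\exp\Big(-\frac{c\,\varphi}{\sqrt{\ln L}}\Big)$$
for a constant $c>0$, because $H\sqrt\alpha=O(k\sqrt{\ln L})$.

Comparison with (13) gives $\Pr(G)=O(L^{-\delta}\sqrt{\ln L})\to0$. Since $R_{i-1}(N)\ge R_i(N)\ge k$ with probability at least $1/2$, the hypothesis of Lemma 7 holds. Let $f$ range over a fine grid and let $\delta\to0$, as in the proof of Theorem 2. ∎

## VI. Discussion

### A. Comparison with Dense Codes

Fix $\epsilon$, and let $L\to\infty$ with $L=o(k)$. For $q=1$, Theorems 1 and 2 give the overhead $(1+o(1))B$, the value known for tandem queues. For general $q$, we have $A^2/B^2=q\ell/(2L)$. This has three consequences, in which $c>0$ is any fixed constant.

- If $q=o(L/\ln L)$, the paced schedule also has overhead $(1+o(1))B$. Each packet then combines $k/q$ vectors instead of $k$, at no cost in the leading term of the overhead.
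- If $q\ge(1/4+c)L/\ln L$ and (2) holds, then $\liminf A/B>1/2$. By Theorem 2, the overhead of every feedback-free stand-alone CC exceeds $B$ by a factor bounded away from one.
- If $k/\alpha\ge(1/2+c)L/\ln L$, the same holds with any linear outer code. To see this, apply Theorem 4 with the largest such $\alpha$, which is $\omega(\ln L)$.

The chunk size at which chunking starts to increase the overhead is thus of order $k\ln L/L$. For a given message, a longer line tolerates smaller chunks. The reason is visible in the proof of Theorem 1. A long line calls for a larger slack $\theta$, and the guard interval $\Delta$ is inversely proportional to that slack.

### B. Comparison with Earlier Chunked Codes

Table I summarizes the bounds. Relative to $k/p$, the overhead bound of [1] is of order $(L\log(kL/\epsilon)/\alpha)^{1/3}$. The paced schedule attains
$$(1+o(1))\sqrt{(1-p)\Big(\frac{4L}k+\frac{2\ell}\alpha\Big)}.$$
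The exponent improves from $1/3$ to $1/2$. Outside the logarithm, the length of the line is now compared with the message size instead of the chunk size. By Theorem 2, any further improvement for stand-alone CC without feedback is limited to a factor of $2/\sqrt3+o(1)\approx1.155$.

**Table I.** Overhead of CC on $L$ identical links without feedback, omitting factors $1+o(1)$.

| Scheme | Range | Lower bound | Upper bound |
|---|---|---|---|
| Random schedule, as analyzed in [1] | $\alpha=\omega(L\log(kL/\epsilon))$ | none given | $O\big((k^2qL\log(kL/\epsilon))^{1/3}\big)$ |
| Best sequential schedule | (2) | $\sqrt{A^2+B^2}$ | $\sqrt{A^2+B^2}$ |
| Best schedule | (2) | $\Phi(A,B)$ | $\sqrt{A^2+B^2}$ |
| Best schedule and linear outer code | (2) with $q=k/\alpha$, and $L\to\infty$ | $\Phi(A',B)$ | $\sqrt{A^2+B^2}$ |

The paced schedule must be given $p$, $L$ and $\epsilon$ in advance, and it never revisits an unfinished chunk. The random schedule needs no such knowledge and can run until decoding succeeds. We have not treated the average coding delay or Poisson transmissions. When $q\ell$ and $L$ have the same order, the exact constant for non-sequential schedules remains open within the range given by Theorems 1 and 2.
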